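# APPROXIMATION THRESHOLDS FOR MINIMUM VARIANCE PROBLEMS WITH NONLINEAR PROFIT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a discrete resource is divided among $n$ activities, that the feasible allocations are the integer bases of a polymatroid, and that activity $e$ earns a nondecreasing profit $h_e(x_e)$. The minimum variance problem asks for an allocation whose profits have the least variance. Katoh gave fully polynomial time approximation schemes for linear profits and for $h_e(x)=a_ex^{b_e}$ with $1/2\le b_e<1$. This paper asks what can be achieved for other profit functions.

We first reduce the problem to covering problems, which we solve approximately by a greedy procedure. For $h_e(x)=a_ex^b$ with fixed rational $b>0$, we then obtain the following thresholds, assuming P $\ne$ NP. If $b<1/2$, the infimum of the ratios attainable in polynomial time is exactly $1/(2b)$. If $b>1$, it is a finite constant greater than 1, and it is $(1+o(1))\ln b$ as $b\to\infty$. Next, for a polymatroid given by an oracle, we show that a family of nonnegative nondecreasing profit functions closed under positive scaling admits a fully polynomial time approximation scheme if and only if each member is concave and has a convex square. Finally, for arbitrary nondecreasing profits in the oracle model, the best ratio attainable in polynomial time has order $n/\log n$.

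## 1 Introduction

Fair allocation of a discrete resource under submodular constraints was studied by Fujishige, Katoh and Ichimori [8]. Let $E$ be a set of $n$ activities, let $IB$ be the set of integer bases of a polymatroid on $E$, and let $h_e(x_e)$ be the profit of activity $e$ when it receives $x_e$ units. They showed that the range of the profits can be minimized over $IB$ in polynomial time for arbitrary nondecreasing $h_e$. Katoh [12] measured fairness by the variance instead:

$$P:\quad \text{minimize}\ \Big\{\operatorname{var}(x)\equiv\sum_{e\in E}\Big[h_e(x_e)-\frac1n\sum_{e'\in E}h_{e'}(x_{e'})\Big]^2\ \Big|\ x\in IB\Big\}. \tag{1}$$

A base is called *$\rho$-approximate* if its variance is at most $\rho$ times the minimum. A *fully polynomial time approximation scheme* (FPAS) finds a $(1+\epsilon)$-approximate base in time polynomial in the input size and $1/\epsilon$.

Katoh gave an FPAS when the profits are linear, and when $h_e(x)=a_ex^{b_e}$ with $a_e>0$ and $1/2\le b_e<1$. His scheme repeatedly solves a separable subproblem, which is convex in these cases. For general nondecreasing profits, his inequalities show that a base of minimum range is $(n-1)$-approximate. We know of no better earlier bound.

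It is natural to ask whether the interval $1/2\le b\le1$ belongs to the method or to the problem. For example, how well can one equalize cube roots, or squares? We shall show that the interval belongs to the problem, and we shall measure the loss outside it. The table lists the results for polynomial time algorithms. Here $b$ is a fixed rational number and $d$ is the largest amount that one activity can receive.

| Profit functions | Ratio attained, up to a factor $1+\epsilon$ | Lower bound |
|---|---|---|
| $a_ex^b$, $0<b<1/2$ | $1/(2b)$ | $1/(2b)$, unless P = NP |
| $a_ex^b$, $1/2\le b\le1$ | $1$, by [12] | |
| $a_ex^b$, $b>1$ | $\min\{b^2,\,1+\ln(2b+1)\}$ | a constant above 1, and $\ln b-O(\ln\ln b)$ for large $b$, unless P = NP |
| nondecreasing | $1+\ln d$ | $\ln d-O(\ln\ln d)$ for large fixed $d$, unless P = NP |
| nondecreasing | $O(n/\log n)$ | $\Omega(n/\log n)$, in the oracle model |

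Each lower bound holds even if all activities have the same profit function. By contrast, with a common linear profit, $P$ is the polynomially solvable problem of minimizing a square-sum over $IB$ (see [6]). We also characterize, in the oracle model, the scaling-closed families of nonnegative nondecreasing profits that admit an FPAS. We do not determine the exact threshold for a fixed $b>1$, and we treat integer bases only.

The algorithms rest on two observations. First, once a target profit is fixed, deviations above it and deviations below it can be minimized separately, without any convexity. Second, the loss of a greedy procedure on either side is controlled by a quantity that depends on one cost function at a time. This quantity remains useful for the costs arising here, which are typically convex near the target and concave far from it.

Several ingredients come from earlier work. The search over target profits is Katoh's [12]. The joining of an upper and a lower solution follows the treatment of the range in [8]. Greedy submodular covering is due to Wolsey [18], and a threshold version on the integer lattice, for subadditive costs, to Soma and Yoshida [15]. Entropy objectives were treated for set systems in [2] and for polymatroids in [10].

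The closest work on the covering side is by Cardinal and Dumeunier [1]. For set systems and a concave cost $g$ they bounded the greedy ratio by $\max_k g(k)^{-1}\sum_{j\le k}g(j)/j$. Lemma 4.1 extends this bound, up to an arbitrarily small error, to polymatroids with large capacities and to nonconcave costs. Following [2], they also used the set systems of [5] to prove tight hardness for maximizing sums of powers with exponent above 1. We use the same set systems for minimization with exponent below 1. The oracle bound in Section 8 combines a hidden random set, as in [16], with a submodular encoding of a Boolean condition by exponentially large values (compare [3]).

The paper proceeds as follows. Section 2 fixes the model. Section 3 relates $P$ to two covering problems, and Section 4 gives a greedy procedure for them. Section 5 describes the algorithm for $P$. Section 6 applies it to special profit functions, and Section 7 proves the corresponding lower bounds. Section 8 treats arbitrary nondecreasing profits.

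## 2 Assumptions and Basic Concepts

Let $n=|E|\ge2$. Let $f:2^E\to\mathbb Z$ be nondecreasing and submodular with $f(\emptyset)=0$. Write $y(X)=\sum_{e\in X}y_e$ and $s_+=\max\{s,0\}$, and define

$$IP=\{y\in\mathbb Z_+^E\mid y(X)\le f(X)\text{ for all }X\subseteq E\},\qquad IB=\{x\in IP\mid x(E)=f(E)\}.$$

Let $d=\max_e f(\{e\})\ge1$. We make two assumptions.

(A1) Each $h_e$ is nondecreasing on $\{0,1,\dots,d\}$.

(A2) The function $f$ is given by a value oracle. As in [12], evaluations of $h_e$, arithmetic operations and comparisons take constant time.

"Polynomial" means polynomial in $n$, $\log d$ and the reciprocal of the accuracy parameter. The NP-hardness results refer to Turing machines and explicitly given $f$; see the remark at the end of Section 6. Convexity and concavity of functions of an integer variable refer to second differences.

For $y\in IP$, let $\kappa_e(y)$ be the largest amount by which $y_e$ alone can be raised within $IP$. It equals $\min\{f(X)-y(X)\mid e\in X\}$ and is computable in polynomial time [9]. The following facts are standard (see [7]).

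**Lemma 2.1** *(i) Let $y\in IP$ and $w\in\mathbb Z^E$ with $y\le w$. Raise the coordinates of $y$ in turn, each as far as $IP$ and $w$ permit. If some base is at most $w$, the result is a base.*

*(ii) If $k\ge d$ is an integer, then $k|X|-f(E)+f(E\setminus X)$ is the rank function of a polymatroid whose integer bases are the vectors $k\mathbf 1-x$, $x\in IB$.* □

We call the polymatroid in (ii) the *$k$-dual*. Let $x^*$ be optimal to $P$, let $V^*=\operatorname{var}(x^*)$, and let $\mu^*$ be the mean profit under $x^*$.

**Lemma 2.2** ([8], and Lemma 4.3 of [12]) *A base $x^\circ$ that minimizes $\max_eh_e(x_e)-\min_eh_e(x_e)$ can be found in polynomial time. Its range $r$ satisfies*

$$r^2/2\le V^*\le (n-1)r^2/2. \qquad\square \tag{2}$$

A *cost function* is a nondecreasing function $g$ on $\{0,\dots,d\}$ with $g(0)=0$. Given cost functions $g_e$, the *covering problem* is

$$C:\quad\text{minimize}\ \Big\{\sum_{e\in E}g_e(y_e)\ \Big|\ y\in IB\Big\}. \tag{3}$$

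Its optimal value is denoted by $\mathrm{opt}$.

## 3 Relationship between $P$ and Two Covering Problems

For a real number $\mu$, put

$$F_\mu(x)=\sum_{e\in E}(h_e(x_e)-\mu)^2,\qquad F(\mu)=\min_{x\in IB}F_\mu(x).$$

Up to an additive constant, $F_\mu$ is the objective of Katoh's parametric problem with $\lambda=2\mu$. We have $\operatorname{var}(x)\le F_\mu(x)$ for all $x$ and $\mu$.

Let $t_e$ minimize $(h_e(z)-\mu)^2$ over $\{0,\dots,d\}$, and let $m_e$ be the minimum. By (A1), both can be found by binary search. Define

$$g_e^+(z)=\big[(h_e(z)-\mu)_+^2-m_e\big]_+,\qquad g_e^-(z)=\big[(\mu-h_e(z))_+^2-m_e\big]_+ .$$

Then

$$(h_e(z)-\mu)^2=m_e+g_e^+(z)+g_e^-(z). \tag{4}$$

The function $g_e^+$ is nondecreasing and vanishes for $z\le t_e$. The function $g_e^-$ is nonincreasing and vanishes for $z\ge t_e$.

Let $C^+(\mu)$ be the covering problem with costs $g_e^+$. Let $C^-(\mu)$ be the covering problem on the $d$-dual with costs $z\mapsto g_e^-(d-z)$. By Lemma 2.1(ii), the latter amounts to minimizing $\sum_eg_e^-(y_e)$ over $IB$. Denote the two optimal values by $\mathrm{opt}^+$ and $\mathrm{opt}^-$.

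**Lemma 3.1** *From any $y,y'\in IB$ one can compute in polynomial time a base $x$ with*

$$F_\mu(x)\le\sum_em_e+\sum_eg_e^+(y_e)+\sum_eg_e^-(y'_e). \tag{5}$$

*Consequently $F(\mu)=\sum_em_e+\mathrm{opt}^++\mathrm{opt}^-$.*

**Proof.** Put $l_e=\min\{y'_e,t_e\}$ and $u_e=\max\{y_e,t_e\}$. Then $l\in IP$, $l\le u$ and $y\le u$. Lemma 2.1(i) gives a base $x$ with $l\le x\le u$. It satisfies $g_e^+(x_e)\le g_e^+(u_e)=g_e^+(y_e)$ and $g_e^-(x_e)\le g_e^-(l_e)=g_e^-(y'_e)$. Thus (4) gives (5). In the last assertion, "$\le$" follows from (5) and "$\ge$" from (4). □

The next lemma is a variant of the grid argument of [12].

**Lemma 3.2** *Let $r>0$, $0<\delta\le1$ and $v=\min_eh_e(x^\circ_e)$. Among the numbers*

$$v+j\delta r/n,\qquad j\in\mathbb Z,\ |j|\le\lceil n^2/\delta\rceil, \tag{6}$$

*there is a $\mu\ge\mu^*$ with $F(\mu)\le(1+\delta)V^*$.*

**Proof.** Since $x^*(E)=x^\circ(E)$, some $e$ has $x^*_e\le x^\circ_e$. Hence
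$$\mu^*\le h_e(x_e^*)+\sqrt{V^*}\le v+r+\sqrt{V^*}.$$
Similarly $\mu^*\ge v-\sqrt{V^*}$. By (2), $|\mu^*-v|\le nr$. Thus some $\mu$ in (6) satisfies $0\le\mu-\mu^*\le\delta r/n$. For this $\mu$,
$$F(\mu)\le F_\mu(x^*)=V^*+n(\mu-\mu^*)^2\le V^*+\delta^2r^2/n\le(1+\delta)V^*,$$
where we used $r^2\le2V^*\le nV^*$. □

## 4 A Greedy Procedure for the Covering Problem

The procedure offers a gradually rising price for each unit of resource. At each price, every activity takes nearly as much as is most advantageous to it.

**Procedure GREEDY**

**Input:** A covering problem, a number $U>0$ and $\delta\in(0,1]$.

**Output:** A base $y$.

**Step 1:** For integers $i$, put $p_i=(1+\delta)^i\delta U/(2nd)$. Let $R$ be the least integer with $p_R>2U$. Put $K=\lceil4nR/\delta\rceil$, $\eta=U/K$ and $y=0$.

**Step 2:** In round $i=0,1,\dots,R$, treat each $e\in E$ in turn as follows. For $\ell=0,\dots,K$, find the largest integer $z\in[y_e,y_e+\kappa_e(y)]$ with $g_e(z)\le\ell\eta$, if there is one. Among these integers and $y_e$ itself, choose one that minimizes $g_e(z)-p_iz$, and make it the new $y_e$.

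**Step 3:** Extend $y$ to a base if it is not one, and output it. □

Since $R=O(\delta^{-1}\log(nd/\delta))$ and each $z$ is found by binary search, the running time is polynomial.

Let $g$ be a cost function and $p>0$. An integer interval $[u,w]$ is called *$p$-steep* if

$$g(z)-g(u)\ge p(z-u)\quad\text{for all integers } z\in[u,w].$$

Let $D(g,k,p)$ be the greatest length $w-u$ of a $p$-steep interval contained in $[0,k]$. It is nonincreasing in $p$. Define

$$\Gamma(g,k)=\int_0^\infty D(g,k,p)\,dp. \tag{7}$$

**Lemma 4.1** *Let $y^*$ be optimal to $C$, and suppose $U\ge\mathrm{opt}$. The output of GREEDY satisfies*

$$\sum_eg_e(y_e)\le(1+\delta)^2\sum_e\Gamma(g_e,y_e^*)+\delta U. \tag{8}$$

**Proof.** Let $y$ be the vector at the end of round $i$, and put $\Delta_i=f(E)-y(E)$. We first claim that

$$g_e(z)-g_e(y_e)\ge p_i(z-y_e)-\eta\quad\text{if } y_e\le z\le y_e+\kappa_e(y)\text{ and }g_e(z)\le U. \tag{9}$$

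The quantity $y_e+\kappa_e(y)$ never increases during the procedure. So $z$ was in the interval searched when $e$ was treated in round $i$. The integer $z'$ found for $\ell=\lceil g_e(z)/\eta\rceil$ has $z'\ge z$ and $g_e(z')\le g_e(z)+\eta$. The new $y_e$ was at least as good as $z'$, and (9) follows.

Put $j_e=\min\{\kappa_e(y),(y^*_e-y_e)_+\}$. By Lemma 2.1(i), some base lies between $y$ and the coordinatewise maximum of $y$ and $y^*$. Its $e$-th coordinate is at most $y_e+j_e$. Hence $\Delta_i\le\sum_ej_e$.

Suppose $j_e>0$. Then (9) applies throughout $[y_e,y_e+j_e]$, because $g_e(y_e^*)\le U$. If $i=R$, taking $z=y_e+1$ gives $U\ge p_R-\eta>U$. This is impossible, so $\Delta_R=0$.

For general $i$, let $u$ minimize $g_e(z)-p_{i-1}z$ on $[y_e,y_e+j_e]$. Then $[u,y_e+j_e]$ is $p_{i-1}$-steep and lies in $[0,y^*_e]$. Moreover,
$$p_{i-1}(u-y_e)\ge g_e(u)-g_e(y_e)\ge p_i(u-y_e)-\eta,$$
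so $u-y_e\le\eta/(p_i-p_{i-1})$. Summing over $e$ gives

$$\Delta_i\le\sum_eD(g_e,y_e^*,p_{i-1})+\frac{n\eta}{p_i-p_{i-1}}. \tag{10}$$

Keeping $y_e$ is always an option in Step 2. Therefore round $i$ raises the cost by at most $p_i(\Delta_{i-1}-\Delta_i)$, where $\Delta_{-1}=f(E)$. The total cost is thus at most

$$p_0f(E)+\sum_{i=0}^{R-1}(p_{i+1}-p_i)\Delta_i.$$

Substitute (10), and use
$$p_{i+1}-p_i=(1+\delta)(p_i-p_{i-1})=(1+\delta)^2(p_{i-1}-p_{i-2})$$
together with the monotonicity of $D$. The cost is then at most
$$p_0f(E)+(1+\delta)^2\sum_e\Gamma(g_e,y^*_e)+(1+\delta)nR\eta.$$
The first and last terms are each at most $\delta U/2$. □

We need three estimates of $\Gamma$. Write $\nabla\varphi(z)=\varphi(z)-\varphi(z-1)$. For $0<\theta\le1$, call a nondecreasing function $\varphi$ *$\theta$-convex* if

$$(z-u)\,\nabla\varphi(z)\ge\theta\,(\varphi(z)-\varphi(u))\quad\text{for all integers }0\le u<z\le d. \tag{11}$$

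Every nondecreasing convex function is 1-convex.

**Lemma 4.2** *Let $g$ be a cost function. If $g(k)=0$, then $\Gamma(g,k)=0$. If $g(k)>0$, the following hold.*

*(i) If $g$ is $\theta$-convex, then $\Gamma(g,k)\le g(k)/\theta$.*

*(ii) If $\hat g$ is a convex cost function with $\nabla g\le\nabla\hat g$, then $\Gamma(g,k)\le\hat g(k)$.*

*(iii) Let $s$ be the number of $z\le k$ with $g(z)>0$, and let $M=\max_{1\le z\le k}\nabla g(z)$. Then*
$$\Gamma(g,k)\le g(k)\big(1+\ln(sM/g(k))\big).$$

**Proof.** The case $g(k)=0$ is clear. Let $[u,w]\subseteq[0,k]$ be $p$-steep, with $u<w$.

(i) By (11), every $z\in(u,w]$ has $\nabla g(z)\ge\theta p$. Hence $D(g,k,p)$ is at most the number of $z\in[1,k]$ with $\nabla g(z)\ge\theta p$. Integration over $p$ gives $g(k)/\theta$.

(ii) Every $z\in(u,w]$ has $\nabla\hat g(z)\ge\nabla\hat g(u+1)\ge\nabla g(u+1)\ge p$. Integrate as in (i).

(iii) We have $p\le M$, $w-u\le s$ and $p(w-u)\le g(k)$. Hence $\Gamma(g,k)\le\int_0^M\min\{s,g(k)/p\}\,dp$. Since $sM\ge g(k)$, this integral has the stated value. □

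## 5 Description of an Approximation Algorithm for $P$

The algorithm may use any covering procedure that takes parameters $U$ and $\delta$ and always returns a base. We say that such a procedure has *guarantee* $\rho\ge1$ on a covering problem if, whenever $U\ge\mathrm{opt}$, its output costs at most

$$(1+\delta)^2\rho\cdot\mathrm{opt}+\delta U. \tag{12}$$

By Lemma 4.1, GREEDY has guarantee $\rho$ if $\Gamma(g_e,k)\le\rho g_e(k)$ for all $e$ and $k$.

**Procedure MINVAR**

**Input:** Problem $P$ and $\epsilon\in(0,1]$.

**Output:** A base.

**Step 1:** Compute $x^\circ$ and $r$. If $r=0$, output $x^\circ$ and halt.

**Step 2:** Put $\delta=\epsilon/(4n+7)$ and $U=nr^2$.

**Step 3:** For each $\mu$ in (6), apply the covering procedure to $C^+(\mu)$ and $C^-(\mu)$. Join the two solutions into one base by Lemma 3.1.

**Step 4:** Output a base of least variance among those obtained in Step 3. □

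**Theorem 5.1** *Suppose that the covering procedure has guarantee $\rho$ on $C^+(\mu)$ and $C^-(\mu)$ for all $\mu\ge\mu^*$. Then MINVAR finds a $(1+\epsilon)\rho$-approximate base. It uses $O(n^3/\epsilon)$ calls of the procedure and polynomial additional time.*

**Proof.** Only the ratio in the case $r>0$ needs proof. Take $\mu$ from Lemma 3.2. By (2), $F(\mu)\le2V^*\le U\le2nV^*$. In particular, $U$ bounds both $\mathrm{opt}^+$ and $\mathrm{opt}^-$. By Lemma 3.1 and (12), the base $x$ obtained for this $\mu$ satisfies

$$\operatorname{var}(x)\le F_\mu(x)\le(1+\delta)^2\rho F(\mu)+2\delta U\le\big((1+\delta)^3\rho+4n\delta\big)V^*.$$

Since $(1+\delta)^3\le1+7\delta$, the right side is at most $(1+\epsilon)\rho V^*$. □

## 6 Special Cases of Profit Functions

In this section the profits are nonnegative. Hence $\mu^*\ge0$, and it suffices to consider $\mu\ge0$. We omit the subscript $e$ in the lemmas.

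**Lemma 6.1** *Let $h\ge0$ and $\mu\ge0$.*

*(i) If $h^q$ is convex for some $q\ge2$, then $g^+$ is $(2/q)$-convex.*

*(ii) If $h$ is concave, then $z\mapsto g^-(d-z)$ is convex.*

**Proof.** (i) Put $\theta=2/q$, $w=h^q$ and $\sigma=h^2=w^\theta$. Let $u<z$. If $\sigma(u)=\sigma(z)$, then $g^+(u)=g^+(z)$ and (11) is trivial. Otherwise $w(z)>0$. Concavity of the $\theta$-th power gives
$$\nabla\sigma(z)\ge\theta\,w(z)^{\theta-1}\nabla w(z).$$
Since $w(u)^\theta\ge w(z)^{\theta-1}w(u)$ and $w$ is convex,
$$\sigma(z)-\sigma(u)\le w(z)^{\theta-1}(w(z)-w(u))\le w(z)^{\theta-1}(z-u)\nabla w(z).$$
Thus $\nabla\sigma(z)/(\sigma(z)-\sigma(u))\ge\theta/(z-u)$.

Now $g^+=\chi\circ\sigma$, where $\chi(s)=[(\sqrt s-\mu)_+^2-m]_+$. For $\mu\ge0$, the derivative $(1-\mu/\sqrt s)_+$ of $(\sqrt s-\mu)_+^2$ is nonnegative and nondecreasing. Hence $\chi$ is nondecreasing and convex, and
$$\nabla g^+(z)\ge\frac{\nabla\sigma(z)}{\sigma(z)-\sigma(u)}\,\big(g^+(z)-g^+(u)\big)\ge\frac{\theta}{z-u}\,\big(g^+(z)-g^+(u)\big).$$

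(ii) The function $\mu-h(d-z)$ is convex in $z$, and $s\mapsto[s_+^2-m]_+$ is nondecreasing and convex. □

Lemmas 4.2(i) and 6.1 and Theorem 5.1 give the following result.

**Theorem 6.1** *Let $q\ge2$. If each $h_e$ is nonnegative and concave and each $h_e^q$ is convex, then a $(1+\epsilon)q/2$-approximate solution of $P$ can be found in polynomial time.* □

For convex powers, the loss arises below the target rather than above it.

**Lemma 6.2** *Let $h(x)=ax^b$ with $a>0$ and $b>1$, and let $g(z)=g^-(d-z)$. Then, for all $k$,*
$$\Gamma(g,k)\le\min\{b^2,\,1+\ln(2b+1)\}\,g(k).$$

**Proof.** Regard $h$ and $g^-$ as functions of a real variable. Put $\nu=\mu-\sqrt m$ and $v(x)=(\nu-h(x))_+$. Then $g^-=v(v+2\sqrt m)$. We may assume $\nu>0$, since otherwise $g=0$. Define $\xi>0$ by $h(\xi)=\nu$. Since $g^-(d)=0$, we have $\xi\le d$.

Put $w(x)=h'(\xi)(\xi-x)_+$. For $0\le x<\xi$, the slope of the chord of $h$ over $[x,\xi]$ lies between $h(\xi)/\xi=h'(\xi)/b$ and $h'(\xi)$. Hence

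$$w/b\le v\le w,\qquad |v'|\le|w'|\ \text{ except at }\xi. \tag{13}$$

The function $G=w(w+2\sqrt m)$ is convex and nonincreasing, and $G(d)=0$. By (13), $|(g^-)'|\le|G'|$ except at $\xi$, and $G\le b^2g^-$. Lemma 4.2(ii) with $\hat g(z)=G(d-z)$ gives the bound $b^2$.

For the other bound, let $x=d-k$ and $\ell=\xi-x$. We may assume $\ell>0$. In the notation of Lemma 4.2(iii), $s=\lceil\ell\rceil$ and $M\le2(v(x)+\sqrt m)h'(\xi)$. By (13),
$$g(k)\ge v(x)\,(v(x)+\sqrt m)\ge(v(x)+\sqrt m)\,h'(\xi)\,\ell/b.$$
Also $M\le g(k)$. Therefore
$$sM/g(k)\le(\ell+1)\min\{1,2b/\ell\}\le2b+1. \qquad\square$$

Define

$$\rho(b)=\begin{cases}1/(2b)&\text{if }0<b<1/2,\\ 1&\text{if }1/2\le b\le1,\\ \min\{b^2,\,1+\ln(2b+1)\}&\text{if }b>1.\end{cases}$$

**Theorem 6.2** *If $h_e(x)=a_ex^{b_e}$ with $a_e,b_e>0$, then a $(1+\epsilon)\max_e\rho(b_e)$-approximate solution of $P$ can be found in polynomial time.*

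**Proof.** For $C^+(\mu)$, apply Lemma 6.1(i) to each $e$ with $q=\max\{2,1/b_e\}$. For $C^-(\mu)$, apply Lemma 6.1(ii) if $b_e\le1$ and Lemma 6.2 if $b_e>1$. With Lemma 4.2(i), these show that GREEDY has guarantee $\max_e\rho(b_e)$ on both problems. Now apply Theorem 5.1. □

**Remark.** If all $b_e$ equal a fixed rational number and the $a_e$ are rational, Theorem 6.2 also holds on a Turing machine. The profits are then algebraic numbers of bounded degree. Every comparison in Step 3 of MINVAR involves a bounded number of them, and so can be made exactly in polynomial time. For the same reason, $x^\circ$ can be computed from the profits rounded down to polynomially many bits. Step 4 needs the variances only to within $\epsilon r^2$, which changes $\epsilon$ by a constant factor.

## 7 Lower Bounds for the Special Cases

We first show how to fix the mean profit. Let $f_0$ define a polymatroid on a set $E_0$ of $n_0$ activities. Add $M$ activities, each forced to receive the same integer amount $K\ge0$, by putting
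$$f(X)=f_0(X\cap E_0)+K|X\setminus E_0|.$$
Suppose that each added activity earns the profit $\mu$. We call this operation *padding at $\mu$*.

**Lemma 7.1** *A $\rho$-approximate solution of the padded instance of $P$ minimizes $\Phi(x)=\sum_{e\in E_0}(h_e(x_e)-\mu)^2$ to within a factor $(1+n_0/M)\rho$.*

**Proof.** We have
$$\operatorname{var}(x)=\Phi(x)-\frac1{n_0+M}\Big[\sum_{e\in E_0}(h_e(x_e)-\mu)\Big]^2.$$
By the Cauchy–Schwarz inequality, $M\Phi(x)/(n_0+M)\le\operatorname{var}(x)\le\Phi(x)$. □

A set system $(A_e)_{e\in E_0}$ covering a finite set $W$ defines a polymatroid by $f_0(X)=|\bigcup_{e\in X}A_e|$. By Hall's theorem, its integer bases are exactly the vectors obtained by assigning each point to a set containing it and counting the points assigned to each set. We use three known results on set systems.

**Lemma 7.2** *(i)* ([5], building on [4]; see also the proof of Theorem 3 in [1]) *Fix $c\ge1$ and $\gamma>0$. Given an integer $t$ and a system of sets of size $|W|/t$, it is NP-hard to distinguish between the following cases:*

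- *some $t$ of the sets partition $W$;*
- *for each $i\le ct$, any $i$ sets cover at most $(1-(1-1/t)^i+\gamma)|W|$ points.*

*(ii)* [14] *There are constants $B$ and $\gamma>0$ with the following property. For systems of triples on $3t$ points, each point lying in at most $B$ triples, it is NP-hard to distinguish whether there are $t$ disjoint triples or at most $(1-\gamma)t$.*

*(iii)* [17] *Unless P = NP, minimum set cover with sets of size at most $k$, for large fixed $k$, cannot be approximated within $\ln k-O(\ln\ln k)$ in polynomial time.* □

**Theorem 7.1** *Let $b$ be rational with $0<b<1/2$, and let $h_e(x)=x^b$ for all $e$. Unless P = NP, problem $P$ cannot be approximated in polynomial time within any constant less than $1/(2b)$.*

**Proof.** Put $\theta=2b$. Take a set system from Lemma 7.2(i), and pad its polymatroid at $\mu=0$ with $K=0$. By Lemma 7.1, it suffices to produce a gap arbitrarily close to $1/\theta$ for $\sum_{e\in E_0}x_e^\theta$. We may assume $t\ge c/\gamma$, since instances with bounded $t$ can be decided by enumeration.

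For a base $x$, put $w_e=tx_e/|W|$, so that $0\le w_e\le1$ and $\sum_ew_e=t$. In the first case of Lemma 7.2(i), some base has $t^{-1}\sum_ew_e^\theta=1$.

Consider any base in the second case, and put $\Psi(\tau)=t^{-1}\sum_e\min\{w_e,\tau\}$. Then $\Psi(\tau)=1$ for $\tau\ge1$. We claim that

$$\Psi(\tau)\ge\tau(1-\ln\tau)-2\gamma\qquad\text{for }\tau_0\equiv\exp(1-c)\le\tau\le1. \tag{14}$$

Let $i$ be the number of $e$ with $w_e>\tau$, and put $\alpha=i/t$. If $\alpha>c$, then $\Psi(\tau)\ge c\tau\ge\tau(1-\ln\tau)$. Suppose $\alpha\le c$. Since $0\le\exp(-1/t)-(1-1/t)\le t^{-2}$, we have
$$(1-1/t)^i\ge\exp(-\alpha)-i/t^2\ge\exp(-\alpha)-\gamma.$$
So at least a fraction $\exp(-\alpha)-2\gamma$ of the points is assigned outside these $i$ sets. Hence $\Psi(\tau)\ge\alpha\tau+\exp(-\alpha)-2\gamma$. Minimizing over $\alpha$ proves (14).

For $w\ge0$ and $0<\theta<1$,
$$w^\theta=\theta(1-\theta)\int_0^\infty\min\{w,\tau\}\,\tau^{\theta-2}\,d\tau.$$
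Together with (14), this gives

$$\frac1t\sum_ew_e^\theta\ge\theta(1-\theta)\left[\int_{\tau_0}^1\big(\tau(1-\ln\tau)-2\gamma\big)\tau^{\theta-2}\,d\tau+\frac1{1-\theta}\right].$$

Choose first $c$ large and then $\gamma$ small. The right side becomes arbitrarily close to
$$\theta(1-\theta)\Big[\frac1\theta+\frac1{\theta^2}+\frac1{1-\theta}\Big]=\frac1\theta. \qquad\square$$

**Theorem 7.2** *Let $b>1$ be rational, and let $h_e(x)=x^b$ for all $e$. Unless P = NP, there is a constant $\rho_b>1$ such that $P$ cannot be approximated within $\rho_b$ in polynomial time. For large $b$, one may take $\rho_b=\ln b-O(\ln\ln b)$.*

**Proof.** Take a system of triples from Lemma 7.2(ii). We may assume that it covers all points, so that $t\le n_0\le Bt$. Pad its polymatroid at $\mu=K^b$, where $K\ge4$ is a constant, and put $\phi(z)=(z^b-\mu)^2$. The excess of $\phi$ over its chord on $[0,3]$ is

$$\phi(z)-\Big(1-\frac z3\Big)\phi(0)-\frac z3\,\phi(3)=z^{2b}-3^{2b-1}z+2\mu\,(3^{b-1}z-z^b).$$

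Since $b>1$, we can choose $K$ so that this is at least some $\sigma>0$ for $z=1$ and $z=2$. Every base has $\sum_{e\in E_0}x_e=3t$. Therefore $\Phi(x)$ is the sum of the excesses plus
$$A=(n_0-t)\phi(0)+t\phi(3),\qquad 0<A\le Bt\mu^2.$$

If there are $t$ disjoint triples, the minimum of $\Phi$ is $A$. If there are at most $(1-\gamma)t$, then at least $3\gamma t$ points are assigned to activities with $x_e\in\{1,2\}$. There are at least $\gamma t$ such activities, so $\Phi(x)\ge(1+\gamma\sigma/(B\mu^2))A$. Lemma 7.1 gives the first assertion.

For large $b$, put $k=\lfloor b/\ln b\rfloor$ and take a set system with sets of size at most $k$. Pad the $k$-dual of its polymatroid at $\mu=k^b$, with $K=k$ and $M=\lceil b\rceil n_0$. A set to which $z$ points are assigned contributes $\mu^2(1-(1-z/k)^b)^2$ to $\Phi$. This is zero for $z=0$. For $z\ge1$ it lies between $(1-1/b)^2\mu^2$ and $\mu^2$, because $(1-1/k)^b\le1/b$.

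By Lemma 7.1, a $\rho$-approximate solution of $P$ thus yields a set cover within $(1+O(1/b))\rho$ of the minimum. Apply Lemma 7.2(iii). □

Thus, unless P = NP, the exponents in Katoh's results are the only positive rational exponents that admit an FPAS. The next theorem extends this conclusion beyond powers. Its sufficiency part is the convexity condition behind [12].

**Theorem 7.3** *Let $\mathcal H$ be a family of nonnegative nondecreasing functions on $\mathbb Z_+$, closed under multiplication by positive constants. In the model (A2), problem $P$ with all $h_e\in\mathcal H$ has a deterministic FPAS if and only if every $h\in\mathcal H$ is concave and has a convex square.*

**Proof.** Sufficiency is Theorem 6.1 with $q=2$.

Suppose that $h\in\mathcal H$ violates the condition. Then there are an integer $z\ge1$ and a number $\mu>0$ such that $\phi=(h-\mu)^2=h^2-2\mu h+\mu^2$ satisfies

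$$\sigma\equiv\phi(z)-\tfrac12\big(\phi(z-1)+\phi(z+1)\big)>0.$$

Indeed, take $\mu$ small if $h^2$ is not convex at $z$, and large if $h$ is not concave at $z$. Choose $K$ with $h(K)>0$. We can pad at $\mu$ using the profit function $\mu h/h(K)\in\mathcal H$.

Consider a matroid whose ground set is partitioned into pairs $A_e$, $e\in E_0$. No deterministic algorithm with polynomially many rank queries can decide whether some base is a union of pairs [11], [13]. Give each $e\in E_0$ the profit $h$, and put

$$f_0(X)=\operatorname{rank}\Big(\bigcup_{e\in X}A_e\Big)+(z-1)|X|.$$

Every integer base of $f_0$ has $z-1\le x_e\le z+1$ for all $e$. A matroid base that is a union of pairs gives an integer base with no coordinate equal to $z$. Conversely, suppose that an integer base $x$ has no such coordinate, and let $Y=\{e\mid x_e=z+1\}$. The constraint for $Y$ shows that $\bigcup_{e\in Y}A_e$ is independent, and the equality for $E_0$ shows that it is a base.

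Since $x(E_0)$ is constant, we have
$$\Phi(x)=A+\sigma\,|\{e\in E_0\mid x_e=z\}|,$$
where $A$ is independent of $x$ and $0\le A=O(n_0)$. Choose $M=O(n_0^2)$ and $\epsilon=\Omega(1/n_0)$ so that $(1+n_0/M)(1+\epsilon)A<A+\sigma$. By Lemma 7.1, a $(1+\epsilon)$-approximate solution has no coordinate in $E_0$ equal to $z$ exactly when some matroid base is a union of pairs. An FPAS would therefore decide this question with polynomially many queries, a contradiction. □

## 8 Arbitrary Nondecreasing Profit Functions

We now assume only (A1) and (A2). There are two bounds, one in terms of $d$ and one in terms of $n$.

**Theorem 8.1** *A $(1+\epsilon)(1+\ln d)$-approximate solution of $P$ can be found in polynomial time. Unless P = NP, the ratio cannot be improved to $\ln d-O(\ln\ln d)$ for large fixed $d$, even if $h_e(x)=\min\{x,1\}$ for all $e$.*

**Proof.** In Lemma 4.2(iii), $s\le d$ and $M\le g(k)$. Hence GREEDY always has guarantee $1+\ln d$, and Theorem 5.1 applies.

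For the lower bound, take a set system with sets of size at most $d$. Pad its polymatroid at $\mu=0$, with $K=0$ and $M=dn_0$. Then $\Phi(x)$ is the number of sets used. Apply Lemmas 7.1 and 7.2(iii). □

**Theorem 8.2** *Let $k$ be an integer with $1\le k\le n$.*

*(i) An $8\lceil n/k\rceil$-approximate solution of $P$ can be found in time $8^k$ times a polynomial.*

*(ii) Let $n$ be even, let $1\le\rho<n/(8k)$, and let $h_e(x)=\min\{x,1\}$ for all $e$. Suppose that an algorithm makes at most $Q$ oracle queries and finds a $\rho$-approximate solution with probability at least $1/2$ on every such instance with $d\le2^n$. Then $Q\ge2^{k-1}-1$.*

**Proof.** (i) By Theorem 5.1 with $\epsilon=1$, it suffices to give a covering procedure with guarantee $4\lceil n/k\rceil$. Partition $E$ into nonempty groups $E_1,\dots,E_k$ of size at most $\lceil n/k\rceil$. Put $I=\lceil\log_2(4n/\delta)\rceil$ and $U_i=U/2^i$ for $0\le i\le I$.

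For each $i$, consider every vector $\ell\in\mathbb Z_+^k$ with $\sum_j\ell_j\le2k$. There are $\binom{3k}{k}\le8^k$ such vectors. For $e\in E_j$, let $u_e$ be the largest $z\le d$ with $g_e(z)\le\ell_jU_i/k$. Use Lemma 2.1(i) to find a base at most $u$, if one exists. Output the cheapest base found, or an arbitrary base if none is found.

Suppose $U\ge\mathrm{opt}$, and let $i\le I$ be largest with $U_i\ge\mathrm{opt}$. Then either $U_i\le2\,\mathrm{opt}$ or $U_i\le\delta U/(4n)$. For an optimal $y^*$, the numbers
$$\ell_j=\Big\lceil k\max_{e\in E_j}g_e(y_e^*)/U_i\Big\rceil$$
have sum at most $2k$, and they give $u\ge y^*$. The base found for them costs at most
$$2\lceil n/k\rceil U_i\le4\lceil n/k\rceil\,\mathrm{opt}+\delta U.$$

(ii) Fix $E_0\subset E$ with $|E_0|=N=n/2$. Let $\mathcal F$ be an upward closed family of subsets of $E_0$ with $E_0\in\mathcal F$ and $\emptyset\notin\mathcal F$. Define

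$$\varphi(Y)=\begin{cases}0&\text{if }Y\in\mathcal F,\\2^{N-|Y|}&\text{otherwise,}\end{cases}\qquad f(X)=2^N-\varphi(X\cap E_0).$$

Adding an element to $Y$ at least halves $\varphi(Y)$. Hence, for distinct $e,e'\in E_0\setminus Y$,
$$\varphi(Y)+\varphi(Y\cup\{e,e'\})\ge\varphi(Y\cup\{e\})+\varphi(Y\cup\{e'\}).$$
Thus $f$ is nondecreasing and submodular, and $f(\emptyset)=0$.

The support $Y$ of any base lies in $E_0$ and has $f(Y)=2^N$, so it belongs to $\mathcal F$. Conversely, every member of $\mathcal F$ contains the support of a base. A base whose support has size $s$ has variance $s(n-s)/n$, which lies between $s/2$ and $s$.

Let $\mathcal F_0$ consist of the subsets of $E_0$ of size at least $N/2$. For a uniformly random $k$-element set $T\subseteq E_0$, let $\mathcal F_T$ consist of $\mathcal F_0$ and all supersets of $T$ in $E_0$. The instance for $\mathcal F_T$ has $V^*\le k$.

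Fix the random choices of the algorithm and run it on the instance for $\mathcal F_0$. List its queries and the support of its output, each intersected with $E_0$. A listed set of size less than $N/2$ contains $T$ with probability at most $2^{-k}$. So, except with probability at most $(Q+1)2^{-k}$, no such set contains $T$.

In that event the algorithm runs identically on the instance for $\mathcal F_T$. Its output is then either infeasible or has support of size at least $N/2$. In the latter case its variance is at least $n/8>\rho V^*$. The success probability, averaged over $T$ and the random choices, is therefore at most $(Q+1)2^{-k}$. Hence $Q+1\ge2^{k-1}$. □

Taking $k$ to be a suitable multiple of $\log n$ in each part gives the final result. In particular, the ratio $n-1$ of a minimum range allocation can be improved by a logarithmic factor, and by no more.

**Corollary 8.1** *Under (A1) and (A2), problem $P$ can be approximated within $O(n/\log n)$ in polynomial time. No polynomial time algorithm, deterministic or randomized, achieves the ratio $o(n/\log n)$.* □
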